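# SCRAMBLED NETS WITH POLYNOMIAL RATES OF CONVERGENCE TO NORMALITY

Claude

*Autonomous unpublished manuscript*

Loh showed that the scrambled $(0,m,s)$ net estimate of a smooth integral is asymptotically normal, with an error bound that is logarithmic in the sample size $n$. This article obtains polynomial bounds, without smoothness, by choosing the net differently. For fixed $s$, large $n=2^m$ and $3(s+1)\log_2m\le t<m$, we construct a random $(t,m,s)$ net in base 2 whose law is invariant under scrambling. For every square integrable integrand, its error is asymptotically equivalent to the Monte Carlo error for the residual, that is, the component orthogonal to the step functions that all such nets integrate exactly. Asymptotic normality is therefore equivalent to Lindeberg's condition for the residual. If the residual has kurtosis $\kappa$, the Kolmogorov distance to normality is $O(m^{2s+1}\sqrt{\kappa/n})$. For smooth nonconstant integrands and the least admissible $t$, this gives root mean square error $n^{-3/2}$ together with Berry–Esseen rate $n^{-1/2}$, both up to powers of $\log n$. We also prove that there are fixed nets, with $t$ of order $\log m$ in general and $t=0$ when $s=2$, for which Owen's scrambling approaches normality at a polynomial rate, uniformly over all integrands with $\kappa\le n^{1-\varepsilon}$.

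*AMS subject classifications.* Primary 62E20; secondary 60F05, 65C05.

*Key words and phrases.* Berry–Esseen bound, confidence interval, Lindeberg condition, martingale, quasi-Monte Carlo, scrambled net.

## 1. Introduction

Let $f$ be a square integrable function on $[0,1)^s$, and suppose that $\mu=\int f(x)\,dx$ is to be estimated by

$$\hat\mu=\frac1n\sum_{i=1}^nf(X_i).\tag{1}$$

If the $X_i$ are independent and uniform, the error is well understood. It is asymptotically normal, the normal approximation is accurate to order $n^{-1/2}$ under a moment condition, and the variance can be estimated from the sample. If the $X_i$ form a scrambled net in the sense of Owen (1995), then $\hat\mu$ is far more accurate: for smooth $f$ its root mean square error is $n^{-3/2}$ up to a power of $\log n$ [Owen (1997b)]. Scrambling is meant to provide both advantages at once, but much less is known about the distribution of the error.

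Loh (2003) proved asymptotic normality for $t=0$ and smooth $f$. His bound on the distance to normality is a negative power of $\log n$, and he remarked that it is unlikely to be optimal. Basu and Mukherjee (2017) carried his argument over to geometric nets. Other limit theorems either give up the accuracy of nets [He and Zhu (2019)] or let the number of independent replicates grow [Nakayama and Tuffin (2021)]. Linear scrambling does not lead to a normal limit [see Pan and Owen (2024)]. A recent survey is Owen (2026). For $s\ge2$ we know of no earlier polynomial Berry–Esseen bound for scrambled nets.

The purpose of this article is to show that the accuracy of a net is compatible with the error theory of independent sampling. Let $r$ be the residual of $f$ after projection on the step functions that every $(t,m,s)$ net integrates exactly, and let $\kappa=\|r\|_4^4/\|r\|_2^4$. We work in base 2, with $s$ fixed, $n=2^m$ large and

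$$3(s+1)\log_2m\le t<m.\tag{2}$$

Section 2 fixes the notation, and Section 3 constructs a random $(t,m,s)$ net that does not depend on $f$. In Section 4, Theorem 1 shows that for every $f\in L^2$ its error is asymptotically the average of $r$ over $n$ independent uniform points. This gives a necessary and sufficient condition for normality. Whenever that condition holds, it also gives an asymptotically exact confidence interval from a single net.

In Section 5, Theorem 2 bounds the Kolmogorov distance to normality by $Cm^{2s+1}\sqrt{\kappa/n}$ for $f\in L^4$. Only the logarithmic factor can be improved. Section 6 returns to the setting of Loh (2003), in which the net is fixed and only the scrambling is random. Theorem 3 gives a net for which the distance is at most a power of $2^t\kappa/n$, up to a logarithmic factor, for all integrands simultaneously. When $s=2$ this holds also with $t=0$.

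Condition (2) has a price. It costs a power of $\log n$ in the variance, and it can be met only when $n$ is enormous, so the results are asymptotic. We make no claim about Sobol' or Faure nets, and we do not know whether a polynomial rate is possible with bounded $t$ when $s\ge3$.

Theorems 1 and 2 are analogues for nets of the results of Stein (1987), Owen (1992) and Loh (1996) on Latin hypercube sampling. Portier and Segers (2019) obtained a Lindeberg criterion for regression on a growing number of control variates, an estimator with unequal weights. Dwivedi, Feldheim, Gurel-Gurevich and Ramdas (2019), Bansal and Jiang (2025) and Ezeunala, Jha and Jiang (2026) thin an independent sample until boxes are approximately balanced. A net requires exact balance. Kuperberg, Lovett and Peled (2017) obtain exact balance from random samples whose size is polynomial in the number of constraints, whereas we can afford only a logarithmic excess.

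Three devices in our construction are borrowed. The signed product sets go back to the integral designs of Graver and Jurkat (1973). Setting such configurations aside for later corrections is the absorption idea, as in Keevash (2014). The rounding rule is triangular dither [Gray and Stockham (1993)]. Here they are arranged so that the quadrature error is a martingale whose conditional variances are known after the first step.

Throughout, $c$ and $C$ are positive constants that depend only on $s$ and may change from line to line, and $m$ exceeds such a constant. We write $\mathcal I\{\cdot\}$ for an indicator, $|R|$ for volume, $\|\cdot\|_p$ for the norm of $L^p([0,1)^s)$, $\nu(w)$ for $\int w\,d\nu$, and $E[\xi;\Omega]$ for $E[\xi\mathcal I\{\Omega\}]$. The variable $Z$ is standard normal and independent of everything else, and $d(\xi,\xi')=\sup_x|P(\xi\le x)-P(\xi'\le x)|$.

## 2. Nets, scrambles and the residual

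An elementary interval is a product of $s$ dyadic subintervals of $[0,1)$. Points are identified with their binary expansions.

**DEFINITION.** A sequence of $n=2^m$ points of $[0,1)^s$ is a $(t,m,s)$ net if every elementary interval of volume $2^{t-m}$ contains exactly $2^t$ of its terms.

**DEFINITION.** A *node* is a pair $(j,I)$, where $1\le j\le s$ and $I$ is a dyadic interval. A *scramble* $\pi$ attaches a sign to every node. It flips the $k$th digit of $x_j$ when the sign of $(j,I)$ is negative, where $I$ is the dyadic interval of length $2^{1-k}$ containing $x_j$. In *Owen's scrambling* the signs are independent and symmetric.

Scrambles form a group, of which Owen's scrambling is the invariant law. They preserve Lebesgue measure, permute the elementary intervals with given side lengths, and map nets to nets.

The one-dimensional Haar function of order $k\ge1$ on a dyadic interval $I$ of length $2^{1-k}$ equals $1$ on the left half of $I$, $-1$ on the right half and $0$ elsewhere. The constant $1$ on $I=[0,1)$ has order $0$. Products $h_\alpha$ of $s$ such functions form an orthogonal basis of $L^2([0,1)^s)$.

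The index $\alpha$ has a *shape* $(k_1,\dots,k_s)$, consisting of the orders, a *level* $k_1+\cdots+k_s$ and a support $R_\alpha=\prod_jI_j$. Its nodes are the $(j,I_j)$ with $k_j\ge1$, and $q_\alpha$ denotes 2 raised to the number of its nodes. The supports with a given shape partition the cube. Write $\beta\preceq\alpha$ if $R_\alpha\subseteq R_\beta$ and the shape of $\beta$ is coordinatewise at most that of $\alpha$. Write $\beta\prec\alpha$ if also $\beta\ne\alpha$.

Put $L=m-t$ and $K=m^s$. Let $\mathcal A$ be the set of indices of levels $1,\dots,L$, and let $\mathcal V$ be the span of $1$ and the $h_\alpha$, $\alpha\in\mathcal A$. Under (2), at most $K$ shapes have level at most $L$. The space $\mathcal V$ is also the span of the indicators of the elementary intervals of volume $2^{-L}$. Thus $X_1,\dots,X_n$ is a $(t,m,s)$ net if and only if $\sum_ih_\alpha(X_i)=0$ for all $\alpha\in\mathcal A$.

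**DEFINITION.** The *residual* $r$ of $f$ is its projection on the orthogonal complement of $\mathcal V$. If $r\ne0$, its kurtosis is $\kappa=\|r\|_4^4/\|r\|_2^4$.

Both $r$ and $\kappa$ depend on $L$. For any $(t,m,s)$ net,

$$\hat\mu-\mu=n^{-1}S(r),\qquad\text{where }S(w)=\sum_{i=1}^nw(X_i).\tag{3}$$

We write $\sigma^2=\operatorname{Var}(\hat\mu)$ and, if $\sigma>0$, $W=(\hat\mu-\mu)/\sigma$.

## 3. A random net

Assume (2). The construction has four steps.

*Step 1: the switches.* A *switch* for $\beta\in\mathcal A$ is a random product set. If $k_j\ge1$, its $j$th factor consists of one uniform point from each half of $I_j$. If $k_j=0$, it consists of one uniform point of $[0,1)$. All these choices are independent. The $q_\beta$ elements $z$ of the switch are its *vertices*, and we associate with it the signed measure $\tau=\sum_zh_\beta(z)\delta_z$. This is a product measure. By considering one coordinate at a time, we see that

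$$\tau(h_\beta)=q_\beta,\qquad\tau(1)=0,\qquad\tau(h_\alpha)=0\ \text{ unless }\beta\preceq\alpha,\tag{4}$$

$$E\tau(w)=\frac{q_\beta}{|R_\beta|}\int wh_\beta,\qquad E\sum_zw(z)=\frac{q_\beta}{|R_\beta|}\int_{R_\beta}w.\tag{5}$$

Let $N$ be the power of 2 with $n/(2mK)<N\le n/(mK)$, and put $N_\beta=N|R_\beta|$. By (2),

$$N_\beta\ge N2^{-L}\ge m^2K^2/2.\tag{6}$$

For every $\beta\in\mathcal A$ draw $N_\beta$ switches, all independently. Denote their signed measures by $\tau_{\beta,i}$ and the average of these by $\bar\tau_\beta$.

Let $\mathcal Z$ be the set of all vertices. Its cardinality is almost surely constant, $\#\mathcal Z\le2^sn/m$, and $E\sum_{z\in\mathcal Z}w(z)=\#\mathcal Z\int w$. Define

$$\gamma=5\sum_{z\in\mathcal Z}\delta_z,\qquad\lambda=dx+\frac1n\sum_{z\in\mathcal Z}\delta_z,\qquad n_0=n-5\#\mathcal Z.$$

For $a\in\{1/2,1\}$, let $\Omega_a$ be the event that for all $\alpha\in\mathcal A$, and all $\beta\in\mathcal A$ with $\beta\prec\alpha$,

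$$\#(\mathcal Z\cap R_\alpha)\le an|R_\alpha|,\qquad|\gamma(h_\alpha)|\le\frac{an|R_\alpha|}{2mK},\qquad|\bar\tau_\beta(h_\alpha)|\le\frac{a|R_\alpha|}{K|R_\beta|}.\tag{7}$$

Also draw independent uniform points $U_1,\dots,U_n$. Steps 2 and 3 are performed only on $\Omega_1$.

*Step 2: the sample.* Put

$$\rho=n_0-\sum_{\alpha\in\mathcal A}|R_\alpha|^{-1}\gamma(h_\alpha)h_\alpha,$$

and write $\rho$ also for the measure $\rho\,dx$. Then $\rho\in\mathcal V$, $|\rho/n_0-1|\le1/m$ and $(\gamma+\rho)(h_\alpha)=0$ for $\alpha\in\mathcal A$.

Independently for $i\le n_0$, let $Y_i=U_i$ with probability $1-1/m$. Otherwise draw $Y_i$ from the density $1+m(\rho/n_0-1)$, whose values lie in $[0,2]$. Given the switches, the $Y_i$ are independent with density $\rho/n_0$. Let $\nu_0=\gamma+\sum_i\delta_{Y_i}$.

*Step 3: the corrections.* For $\ell=1,\dots,L$ in turn, suppose that $\nu_{\ell-1}$ is an integer-valued signed measure of total mass $n$ that annihilates the $h_\alpha$ of levels $1,\dots,\ell-1$. For $\beta$ of level $\ell$ put $y_\beta=-\nu_{\ell-1}(h_\beta)/q_\beta$.

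This number is an integer. Indeed, let $\mathcal E$ be obtained from $R_\beta$ by taking the left half of every node. Apart from the constant $2^{-\ell}$ and the term $h_\beta/q_\beta$, the Haar expansion of the indicator of $\mathcal E$ involves only levels $1,\dots,\ell-1$. Hence $\nu_{\ell-1}(\mathcal E)=n2^{-\ell}-y_\beta$.

We distribute $y_\beta$ over the switches by rounding. To round $x=x_0+x_1$, with $x_0$ an integer and $|x_1|\le1/2$, choose $x_0\pm1$ with probabilities $(1/2\pm x_1)^2/2$ and $x_0$ otherwise. For every $x$, the rounding error has mean $0$, variance $1/4$ and modulus at most $3/2$.

For $0<i<N_\beta$, let $b_{\beta,i}=iy_\beta/N_\beta+\zeta_{\beta,i}$ be independent roundings of $iy_\beta/N_\beta$. Let $b_{\beta,0}=0$ and $b_{\beta,N_\beta}=y_\beta$, and set

$$\nu_\ell=\nu_{\ell-1}+\sum_{\beta\text{ of level }\ell}\ \sum_{i=1}^{N_\beta}(b_{\beta,i}-b_{\beta,i-1})\tau_{\beta,i}.$$

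By (4), $\nu_\ell$ has mass $n$ and annihilates the $h_\alpha$ of levels $1,\dots,\ell$. Put $\nu=\nu_L$ on $\Omega_1$ and $\nu=\gamma$ elsewhere.

*Step 4: the net.* Let $\Omega^*$ be the event that $\Omega_1$ occurs and $|y_\beta|\le N_\beta$ for all $\beta$. On $\Omega^*$ we have $|b_{\beta,i}-b_{\beta,i-1}|\le4$, so every vertex has mass between 1 and 9. Thus $\nu$ is the counting measure of a $(t,m,s)$ net. Off $\Omega^*$ we use instead an independently scrambled Sobol' net, which is a $(t,m,s)$ net for large $m$ by (2) [see Niederreiter (1992), Chapter 4]. In either case, let $X_1,\dots,X_n$ be the points in random order.

Summation by parts shows that, on $\Omega_1$,

$$\nu=\gamma+\rho+\eta+\sum_{\beta\in\mathcal A}y_\beta\bar\tau_\beta,\tag{8}$$

where

$$\eta=\Big(\sum_{i\le n_0}\delta_{Y_i}-\rho\Big)+\sum_{\beta\in\mathcal A}\sum_{0<i<N_\beta}\zeta_{\beta,i}(\tau_{\beta,i}-\tau_{\beta,i+1}).\tag{9}$$

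Condition on the switches, and let $w$ be a function that may depend on them. Then $\eta(w)$ is a sum of martingale differences *whose conditional variances depend only on the switches*. With $\bar w=\rho(w)/n_0$, these variances add up to

$$Q(w)=\int(w-\bar w)^2\rho+\frac14\sum_{\beta}\sum_{0<i<N_\beta}[(\tau_{\beta,i}-\tau_{\beta,i+1})(w)]^2\le Cn\,\lambda(w^2).\tag{10}$$

**PROPOSITION 1.** *Under (2), the events $\Omega_{1/2}$ and $\Omega^*$ have probability at least $1-Ce^{-cm^2}$. The law of $(X_1,\dots,X_n)$ is invariant under every scramble, and each $X_i$ is uniform on $[0,1)^s$.*

The proof is given in the Appendix. In particular, $\hat\mu$ is unbiased.

## 4. Decomposition of the error

In this section and the next, $\hat\mu$ is based on the net of Section 3. By (4), there is a unique $g=\sum_{\alpha\in\mathcal A}c_\alpha h_\alpha$ such that $u=r-g$ satisfies $\bar\tau_\beta(u)=0$ for all $\beta\in\mathcal A$. Its coefficients solve the triangular system

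$$c_\beta+\sum_{\alpha\succ\beta}q_\beta^{-1}\bar\tau_\beta(h_\alpha)c_\alpha=q_\beta^{-1}\bar\tau_\beta(r).\tag{11}$$

On $\Omega_1$, both $\nu$ and $\gamma+\rho$ annihilate $g$, and $\rho(r)=0$. Applying (8) to $u$ therefore eliminates the $y_\beta$ and gives

$$\nu(r)=\gamma(r)+\eta(u)\,\mathcal I\{\Omega_1\}.\tag{12}$$

Since $r$ integrates to zero over each $R_\beta$, (5) shows that $\gamma(r)$ is a sum of independent centered terms, one for each switch. Hence

$$E\gamma(r)^2\le CE\sum_{z\in\mathcal Z}r(z)^2\le Cn\|r\|_2^2/m.\tag{13}$$

The next lemma is proved in the Appendix.

**LEMMA 1.** *Assume (2). Let $p\in\{2,4\}$ and $f\in L^p$. Then*

(a) $E[\lambda(|g|^p);\Omega_1]\le Cm^{-p}\|r\|_p^p$ *and* $E[\lambda(|u|^p);\Omega_1]\le C\|r\|_p^p$;

(b) $E\big[|S(r)|^p+|\nu(r)|^p+|\sum_ir(U_i)|^p;(\Omega^*)^c\big]\le Cn^{-4}\|r\|_p^p$.

The function $u+\mu$ is the unique element of $f+\operatorname{span}\{h_\alpha:\alpha\in\mathcal A\}$ annihilated by all the $\bar\tau_\beta$. On $\Omega^*$ every vertex belongs to the net, so the values $u(Y_i)+\mu$ can be computed from $f(X_1),\dots,f(X_n)$. The same is then true of

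$$\hat\sigma^2=\frac1{n^2}\sum_{i\le n_0}\Big[u(Y_i)-\frac1{n_0}\sum_{i'\le n_0}u(Y_{i'})\Big]^2.$$

Off $\Omega^*$ put $\hat\sigma=1$.

**THEOREM 1.** *Assume (2). For every $f\in L^2$,*

$$E\Big[\hat\mu-\mu-\frac1n\sum_{i=1}^nr(U_i)\Big]^2\le\frac Cm\,\frac{\|r\|_2^2}n,$$

*and consequently $\sigma^2=n^{-1}\|r\|_2^2\,(1+O(m^{-1/2}))$ uniformly in $f$.*

*Let $m\to\infty$, with $t=t(m)$ satisfying (2) and $r\ne0$. Then $W\to Z$ in distribution if and only if*

$$\|r\|_2^{-2}\int r^2\,\mathcal I\{|r|>\varepsilon\sqrt n\,\|r\|_2\}\to0\qquad\forall\,\varepsilon>0.\tag{14}$$

*In that case $(\hat\mu-\mu)/\hat\sigma\to Z$ in distribution as well.*

**PROOF.** By (9) and (12), on $\Omega_1$ the difference $\nu(r)-\sum_{i\le n}r(U_i)$ equals

$$\gamma(r)-\eta(g)+\sum_{\beta,i}\zeta_{\beta,i}(\tau_{\beta,i}-\tau_{\beta,i+1})(r)+\sum_{i\le n_0}[r(Y_i)-r(U_i)]-\sum_{i>n_0}r(U_i).$$

Each of these five terms has second moment at most $Cn\|r\|_2^2/m$ on $\Omega_1$. For the first and third, use (13). For the second, use (10) and Lemma 1(a). Given the switches, the summands of the fourth are independent and centered, with variances at most $C\|r\|_2^2/m$. The fifth has at most $Cn/m$ summands. Lemma 1(b) now gives the first assertion.

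It follows that $W-\sum_ir(U_i)/(\sqrt n\|r\|_2)\to0$ in probability. The equivalence with (14) is then the Lindeberg–Feller theorem.

Finally, under (14), a truncation shows that $\sum_ir(U_i)^2/(n\|r\|_2^2)\to1$ in probability. Pad the vector of centered values $u(Y_i)$ with zeros to length $n$. The estimates just used show that its squared Euclidean distance from $(r(U_i))_{i\le n}$ has expectation at most $Cn\|r\|_2^2/m$ on $\Omega_1$. Hence $\hat\sigma/\sigma\to1$ in probability. □

**REMARK.** For $f=\mathcal I\{x_1<1/3\}$ we have $|r|\le1$ and $n\|r\|_2^2=2^{t+1}/9\to\infty$, so (14) holds. On any $(t,m,s)$ net this estimate takes at most $2^t+1$ values. Thus a central limit theorem that covers even the indicators of boxes requires $t\to\infty$.

## 5. A Berry–Esseen bound

The points that are not independent make up a fraction of order $1/m$ of the net, so they cannot be discarded if we want a polynomial rate. We use (12) in full, together with the following concentration estimate, which is proved in the Appendix. Put $\Theta=Q(u)\mathcal I\{\Omega_1\}$.

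**PROPOSITION 2.** *Under (2), if $f\in L^4$ then $\operatorname{Var}(\Theta)\le Cm^{4s+2}n\|r\|_4^4$.*

**THEOREM 2.** *Assume (2). For every $f\in L^4$ with $r\ne0$,*

$$d(W,Z)\le Cm^{2s+1}\sqrt{\kappa/n}.$$

**PROOF.** Normalize so that $\|r\|_2=1$. We use the classical Berry–Esseen theorem in the following form. If the $\xi_i$ are independent and centered, $a\ge0$ and $v=a+\sum E\xi_i^2>0$, then

$$d\Big(\sum\xi_i+\sqrt a\,Z,\ \sqrt v\,Z\Big)\le Cv^{-3/2}\sum E|\xi_i|^3.\tag{15}$$

The normal summand is accommodated by splitting it into many small independent pieces.

*Step 1.* Condition on switches in $\Omega_1$. Write $\eta(u)=T_0+\cdots+T_L$, where $T_0$ comes from the $Y_i$ and $T_\ell$ from the roundings of level $\ell$. Given all earlier choices, $T_\ell$ is a sum of independent centered terms. Its conditional variance $v_\ell$ depends only on the switches, and $\sum v_\ell=\Theta$. The conditional third absolute moments have bounds that depend only on the switches and add up to at most $Cn\lambda(|u|^3)$.

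Apply (15) conditionally to replace $T_L,T_{L-1},\dots,T_0$, in this order, by independent normal variables. At each replacement the total variance in (15) is at least $v_L$. Therefore, given the switches,

$$d\big(\eta(u),\sqrt\Theta\,Z\big)\le Cv_L^{-3/2}n\lambda(|u|^3).\tag{16}$$

*Step 2.* We bound $v_L$ from below. If $\beta$ has level $L$, then $\tau_{\beta,i}-\tau_{\beta,i+1}$ annihilates $\mathcal V$. Thus

$$v_L=\frac14\sum_{\beta\text{ of level }L}\ \sum_{0<i<N_\beta}[(\tau_{\beta,i}-\tau_{\beta,i+1})(r)]^2,$$

and we use this formula to define $v_L$ off $\Omega_1$ too.

A one-dimensional factor of $\tau_{\beta,i}$, on the interval $I$, sends distinct Haar functions $h$ to orthogonal random variables. Those that are not identically zero have second moment at least $\|h\|_2^2/|I|$. Writing $r_\alpha$ for the Haar components of $r$ and multiplying over the coordinates, we obtain

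$$E\tau_{\beta,i}(r)^2\ge|R_\beta|^{-1}\sum_{\alpha\succeq\beta}\|r_\alpha\|_2^2.$$

Also $E\tau_{\beta,i}(r)=0$. Every $\alpha$ of level greater than $L$ satisfies $\alpha\succeq\beta$ for some $\beta$ of level $L$. Hence $Ev_L\ge N/4$.

Each term of $v_L$ is independent of all but at most two others, so $\operatorname{Var}(v_L)\le Cn\kappa$ by (5). Consequently $P(v_L<N/8)\le C\sqrt{n\kappa}/N$. By Lemma 1(a) and the Cauchy–Schwarz inequality, $E[\lambda(|u|^3);\Omega_1]\le C\sqrt\kappa$. Averaging (16) now gives

$$d\big(\nu(r),\ \gamma(r)+\sqrt\Theta\,Z\big)\le C(n/N)^{3/2}\sqrt{\kappa/n}\le Cm^{2s+1}\sqrt{\kappa/n}.$$

*Step 3.* Put $v=E\Theta$. By (12), $E\nu(r)^2=v+E\gamma(r)^2$. Thus $v\ge cn$, by Theorem 1, Lemma 1(b) and (13). Since $d(\sqrt aZ,\sqrt vZ)\le C|a/v-1|$, conditioning on the switches and applying Proposition 2 yields

$$d\big(\gamma(r)+\sqrt\Theta\,Z,\ \gamma(r)+\sqrt v\,Z\big)\le Cv^{-1}E|\Theta-v|\le Cm^{2s+1}\sqrt{\kappa/n}.$$

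By (15), $\gamma(r)+\sqrt vZ$ is within $C\sqrt{\kappa/n}$ of a centered normal variable with variance $E\nu(r)^2$. Finally, $S(r)=\nu(r)$ on $\Omega^*$, and Lemma 1(b) shows that their variances have ratio $1+O(n^{-2})$. Since $\kappa\ge1$, Proposition 1 completes the proof. □

**COROLLARY 1.** *Assume (2).*

(a) *Let $f$ be nonconstant, and let all its mixed partial derivatives of order at most one in each variable be continuous on $[0,1]^s$. If $t=\lceil3(s+1)\log_2m\rceil$, then as $m\to\infty$,*

$$\sigma^2=O(m^{7s+5}n^{-3}),\qquad d(W,Z)=O(m^{3s}n^{-1/2}).$$

(b) *If $f$ is bounded and $\sigma>0$, then $d(W,Z)\le Cm^{3s+1}\|f\|_\infty/(n\sigma)$. If $f$ is also integer valued and $n\sigma\ge1$, then $d(W,Z)\ge c/(n\sigma)$.*

**PROOF.** In both parts we use $\kappa\le\|r\|_\infty^2/\|r\|_2^2$.

(a) The quantity $\tau(f)$ is a mixed difference. By (5), the projection of $f$ on the Haar functions of one shape of level $\ell$ is therefore uniformly $O(2^{-\ell})$. Summing over shapes gives

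$$\|r\|_\infty=O(m^{s-1}2^{-L}),\qquad\|r\|_2^2=O(m^{s-1}4^{-L}).$$

The elements of $\mathcal V$ are constant on dyadic cubes of side $2^{-L}$, so $\|r\|_2^2\ge(1+o(1))4^{-L}\int|\nabla f|^2/12$. Hence $\kappa=O(m^{2s-2})$, and Theorems 1 and 2 apply.

(b) We have $\|r\|_\infty\le(K+1)\|f\|_\infty$, which gives the upper bound. If $f$ is integer valued, then $W$ takes values in a shifted lattice of span $1/(n\sigma)$. It therefore misses an open subinterval of $[-1,1]$ of that length. □

**REMARK.** Part (b) determines $d(W,Z)$ up to a logarithmic factor for the indicator of every measurable set with $n\sigma\ge1$. It also shows that Theorem 2 is sharp up to such a factor. To see this, restrict the $(L+1)$th Rademacher function of $x_1$ to a dyadic interval $I$ of length at least $2^{-L}$. Then $r=f$, $\kappa=1/|I|$ and $d(W,Z)\ge c\sqrt{\kappa/n}$.

**REMARK.** The coverage of Student's interval from $J\ge2$ independent replicates differs from its nominal level by at most $4J\,d(W,Z)$. Indeed, when all replicates but one are fixed, coverage is a quadratic inequality in the remaining one. The replicates can thus be replaced by normal variables one at a time.

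## 6. Scrambling a fixed net

We now remove all randomness except that of Owen's scrambling.

**THEOREM 3.** *Assume either (2), or that $s=2$ and $t=0$. There is a nonrandom $(t,m,s)$ net whose Owen scrambling has the following property. For every $f\in L^4$ with $r\ne0$ and*

$$\Delta:=m^{5s+1}(2^t\kappa/n)^{1/(s+1)}\le c,$$

*we have $c\|r\|_2^2/n\le\sigma^2\le C\|r\|_2^2/n$ and $d(W,Z)\le C\Delta^{1/5}$.*

The proof uses only the following properties of a random net, which are verified in the Appendix.

**PROPOSITION 3.** *In both cases of Theorem 3 there is a random $(t,m,s)$ net, with law invariant under scrambles, that satisfies the following.*

(i) *For all $w\in L^4$ orthogonal to $\mathcal V$, we have $cn\|w\|_2^2\le ES(w)^2\le Cn\|w\|_2^2$ and*

$$[ES(w)^4]^{1/2}\le\sqrt3\,ES(w)^2+Cm^{2s+1}\sqrt n\,\|w\|_4^2.\tag{17}$$

(ii) *With probability at least $1/2$, any two points that share $3m$ leading digits in a coordinate agree in that coordinate.*

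**PROOF OF THEOREM 3.** Fix $f$ with $\|r\|_2=1$ and $\Delta\le1$. Put $\theta=(\kappa2^{-L})^{1/(s+1)}$, and let $\varsigma^2=ES(r)^2$ for the random net of Proposition 3. Note that $m^{2s+1}\sqrt{\kappa/n}\le m^{2s+1}\theta\le1$.

*Step 1: splitting the residual.* Call a node $(j,I)$ heavy if $\int_{\{x_j\in I\}}r^2\ge\theta$. There are finitely many heavy nodes. At most $1/\theta$ of them have a given coordinate and length, and the parent of a heavy node is heavy. List all nodes in a sequence, the heavy ones first, with every node after its parent.

Let $w_v$ be the sum of those Haar components of $r$ whose last node in the list is $v$. The $w_v$ are orthogonal to $\mathcal V$. They are the martingale differences of $r$ along the product partitions obtained by halving the listed intervals one at a time. By Burkholder's (1984) inequality for martingale transforms, $\|\sum_v\pm w_v\|_4\le3\|r\|_4$ for all choices of signs. Averaging over the signs gives

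$$\sum_v\|w_v\|_4^4\le\int\Big(\sum_vw_v^2\Big)^2\le81\kappa.\tag{18}$$

If $v$ is not heavy, then $\|w_v\|_2^2<\theta$. Let $w^*$ be the sum of the $w_v$ over heavy $v$. It is a conditional expectation of $r$. It is supported on the union of the $R_\beta$ for which $\beta$ has level $L+1$ and only heavy nodes, and this union has volume at most $Cm^s\theta^{-s}2^{-L}$. Thus $\|w^*\|_2^4\le Cm^s\theta^{-s}2^{-L}\kappa=Cm^s\theta$, and

$$\sum_v\|w_v\|_2^4\le Cm^s\theta.\tag{19}$$

*Step 2: a martingale in the scrambling.* Let $A=(A_1,\dots,A_n)$ be any $(t,m,s)$ net and let $\pi$ be Owen's scrambling. Relabel the signs of $\pi$ by assigning to $v$ the sign of the node $\pi^{-1}v$. By induction on depth, the new signs are again independent and symmetric. The signs of the strict ancestors of $v$ determine $\pi^{-1}v$. Consequently

$$\xi_v=\sum_iw_v(\pi A_i)$$

is the sign of $v$ multiplied by a function of earlier signs. The $\xi_v$ are thus martingale differences with predictable squares, and their sum is $\sum_ir(\pi A_i)$. Define

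$$\Psi_f(A)=\varsigma^{-4}E_\pi\Big[\Big(\sum_v\xi_v^2-\varsigma^2\Big)^2+\sum_v\xi_v^4\Big].$$

For martingale differences $\xi_i'$ whose conditional variances add up to $V$, the inequality of Heyde and Brown (1970), in the form given by Haeusler (1988), states that

$$d\Big(\sum\xi_i',Z\Big)^5\le C\Big[\sum E\xi_i'^4+E(V-1)^2\Big].$$

It extends to our infinite sum by passage to the limit. The variance of $\sum_v\xi_v/\varsigma$ differs from 1 by at most $\Psi_f(A)^{1/2}$. Hence it suffices to find one $A$ with $\Psi_f(A)\le C\Delta$ for all $f$ under consideration.

*Step 3: averaging over the net.* Let $A$ be the random net of Proposition 3, independent of $\pi$. Then $(\xi_v)$ has the law of $(S(w_v))$. In particular, the $S(w_v)$ are orthogonal, so $ES(\sum_v\pm w_v)^2=\varsigma^2$ for all signs. With independent symmetric signs $\varepsilon_v$, we have the identity

$$3\Big(\sum_v\xi_v^2\Big)^2=E_\varepsilon\Big(\sum_v\varepsilon_v\xi_v\Big)^4+2\sum_v\xi_v^4.$$

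By (17), the first term on the right has expectation at most $3\varsigma^4(1+Cm^{2s+1}\theta)$. By (17)–(19),

$$\sum_vE\xi_v^4\le Cn^2m^s\theta+Cm^{4s+2}n\kappa\le C\varsigma^4m^{2s+1}\theta.$$

Since $E\sum_v\xi_v^2=\varsigma^2$, it follows that

$$E\Psi_f(A)\le Cm^{2s+1}\theta.\tag{20}$$

*Step 4: one net for all integrands.* Expanding the definition gives

$$\Psi_f(A)=\sum_{i_1,\dots,i_4}E_\pi\,\phi_f(\pi A_{i_1},\dots,\pi A_{i_4}),$$

where $\phi_f$ does not depend on $A$. The expectations exist by (18).

Define the *type* of a quadruple of points to be the list of the numbers of common leading digits, for each pair and each coordinate. Quadruples of the same type are related by a scramble, so each term of the sum depends only on the type. Thus $\Psi_f(A)$ is a linear combination of the numbers of quadruples of each type in $A$.

In one coordinate, a type is determined by the order of the four points and by the values for the three consecutive pairs. On the event $\Omega$ of Proposition 3(ii), at most $Cm^{3s}$ types can therefore occur. The vector of counts takes finitely many values on $\Omega$, and we discard those of probability zero.

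All the variables $\Psi_f(A)\mathcal I\{\Omega\}$ now lie in a subspace of $L^1(P)$ of dimension $J\le Cm^{3s}$. By Auerbach's lemma, this subspace has a basis $e_1,\dots,e_J$ with $E|e_i|=1$ in which every element $\Psi$ has coefficients of modulus at most $E|\Psi|$. Choose an outcome in $\Omega$ with $\sum_i|e_i|\le2J$. For the corresponding net, (20) gives

$$\Psi_f(A)\le Cm^{5s+1}\theta=C\Delta$$

for every $f$ with $\Delta\le1$. This proves Theorem 3. □

**REMARK.** Take the least $t$ allowed by Theorem 3. For $f$ as in Corollary 1(a), the proof of that corollary gives $\kappa=O(m^{2s-2})$. Hence $d(W,Z)=O(n^{-a})$ for every $a<1/(5s+5)$. When $s=2$ this is a polynomial rate for $(0,m,2)$ nets, with no loss in variance.

**REMARK.** The net cannot be arbitrary. Take the planar Hammersley net and $k=\lfloor m/2\rfloor$. Let $f$ be the product of the $k$th Rademacher function of $x_1$ and the $(m+1-k)$th of $x_2$. Then $\kappa=1$, but $S(r)$ is twice a product of two independent sums of random signs. So $W$ converges to a product of two independent normal variables.

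## APPENDIX

**PROOF OF PROPOSITION 1.** Each of $\#(\mathcal Z\cap R_\alpha)$, $\gamma(h_\alpha)$ and $N_\beta\bar\tau_\beta(h_\alpha)$ is a sum of independent terms bounded by $C$. By (5), the first has mean at most $Cn|R_\alpha|/m$, and the other two have mean zero. Their variances are at most $Cn|R_\alpha|$, $Cn|R_\alpha|$ and $CN_\alpha$, respectively.

By Bernstein's inequality, the three conditions in (7) with $a=1/2$ fail with probabilities at most

$$2e^{-cn|R_\alpha|},\qquad2e^{-cn|R_\alpha|/(mK)^2},\qquad2e^{-cN_\alpha/K^2}.$$

By (2) and (6), each is at most $2e^{-cm^2}$. There are at most $3Kn$ conditions, which proves the claim for $\Omega_{1/2}$.

On $\Omega_1$, applying (8) to $h_\alpha$ gives

$$q_\alpha y_\alpha=-\eta(h_\alpha)-\sum_{\beta\prec\alpha}y_\beta\bar\tau_\beta(h_\alpha).$$

Let $y^*=\max_\beta|y_\beta|/N_\beta$. The sum has at most $K$ terms, and by (7) each has modulus at most $y^*N_\alpha/K$. Since $q_\alpha\ge2$, we get

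$$y^*\le\max_{\alpha\in\mathcal A}|\eta(h_\alpha)|/N_\alpha.\tag{21}$$

Given the switches, $\eta(h_\alpha)$ is a martingale sum with increments bounded by $C$ and total conditional variance $Q(h_\alpha)\le Cn|R_\alpha|$. The martingale form of Bernstein's inequality [Freedman (1975)] bounds the probability that $|\eta(h_\alpha)|>N_\alpha$ by

$$2\exp\{-cN_\alpha^2/(n|R_\alpha|)\}\le2e^{-cm^2}.$$

This proves the claim for $\Omega^*$.

A scramble permutes the indices of each shape and preserves the law of the switches. It multiplies $h_\beta$, $\tau_{\beta,i}$ and $y_\beta$ by a common sign. The rounding rule is symmetric under $x\mapsto-x$, and the events $\Omega_a$ and $\Omega^*$ are unaffected. Thus the joint law of the whole construction, including the $U_i$, is invariant. An invariant finite measure on the cube gives equal mass to elementary intervals with the same side lengths, so it is a multiple of Lebesgue measure. Hence each $X_i$ is uniform. □

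We shall use the last observation in the following form. Let $\chi$ be one of the positive measures $\gamma$, $|\nu|$, $\sum_i\delta_{X_i}$ and $\sum_i\delta_{U_i}$, with total mass at most $M$. Let $\Omega$ be $\Omega_{1/2}^c$ or $(\Omega^*)^c$. Then

$$E[\chi(w);\Omega]\le MP(\Omega)\int w\qquad\forall\,w\ge0.\tag{22}$$

**PROOF OF LEMMA 1.** (a) Write (11) as $(\mathrm{Id}+B)c=e$. On $\Omega_1$,

$$|B_{\beta\alpha}|\le\frac{|R_\alpha|}{2K|R_\beta|}\,\mathcal I\{\beta\prec\alpha\}.$$

At most $K^{j-1}$ chains of $j$ steps lead from $\beta$ to $\alpha$. Summing the Neumann series gives

$$|(\mathrm{Id}+B)^{-1}_{\beta\alpha}|\le\mathcal I\{\beta=\alpha\}+\frac{|R_\alpha|}{K|R_\beta|}\,\mathcal I\{\beta\prec\alpha\}.\tag{23}$$

By Schur's test, this matrix has norm at most 2 on $\ell^p$ with weights $|R_\alpha|$, for $1\le p\le\infty$. Every point lies in $R_\alpha$ for at most $K$ indices $\alpha\in\mathcal A$, and $\lambda(R_\alpha)\le2|R_\alpha|$. Hence

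$$\lambda(|g|^p)\le2K^{p-1}\sum_\alpha|R_\alpha||c_\alpha|^p\le CK^{p-1}\sum_\alpha|R_\alpha||e_\alpha|^p.$$

Now $e_\alpha$ is an average of $N_\alpha$ independent centered variables. By (5) and (6),

$$|R_\alpha|E|e_\alpha|^p\le C(mK)^{-p}\int_{R_\alpha}|r|^p.$$

Summing over $\alpha$ proves the bound for $g$. The bound for $u$ follows because $E\lambda(|r|^p)\le2\|r\|_p^p$.

(b) By (9) and (21), $y^*\le Cn$ on $\Omega_1$. So $|\nu|$ always has total mass at most $Cn^2$. Apply Hölder's inequality, (22) with $w=|r|^p$, and Proposition 1. □

**PROOF OF PROPOSITION 2.** We use the Efron–Stein inequality [Boucheron, Lugosi and Massart (2013), Theorem 3.1]:

$$\operatorname{Var}(\Theta)\le\sum_{\beta,i}E(\Theta-\Theta')_+^2.\tag{24}$$

Here a prime indicates that the switch $(\beta,i)$ has been replaced by an independent copy.

Off $\Omega_1$ the summands vanish. On $\Omega_1$, (23) gives $|g|\le2K\max_{z\in\mathcal Z}|r(z)|$, and so

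$$\Theta^2\le Cn^2K^4\Big(\|r\|_4^4+\sum_{z\in\mathcal Z}r(z)^4\Big).$$

By (22) and Proposition 1, the complement of $\Omega_{1/2}$ contributes at most $C\|r\|_4^4$ to (24).

Suppose from now on that $\Omega_{1/2}$ occurs. Replacing one switch changes $\#(\mathcal Z\cap R_\alpha)$, $\gamma(h_\alpha)$ and $N_\beta\bar\tau_\beta(h_\alpha)$ by at most $C$. The modified configuration therefore satisfies (7) with $a=1$.

*Step 1: majorants.* Define the symmetric kernel

$$\Gamma(z,x)=\sum_{\alpha\in\mathcal A}|R_\alpha|^{-1}\mathcal I\{z\in R_\alpha,\ x\in R_\alpha\}.$$

It satisfies $\Gamma\le K2^L\le N$ and $\int\Gamma(z,x)\lambda(dx)\le2K$ for every $z$.

For $x\notin\mathcal Z$ let $F(x)=\|u\|_1+|u(x)|$. For a vertex $x$ of a switch $(\alpha,j)$, let $F(x)$ be $\|u\|_1$ plus the sum of $|u|$ over the vertices of the switches $(\alpha,j')$ with $|j'-j|\le1$. The bilinear form of $Q$ then satisfies $|Q(u,w)|\le Cn\lambda(F|w|)$. Put

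$$G(z)=F(z)^2+K^{-1}\int\Gamma(z,x)F(x)^2\lambda(dx).$$

By Schur's test,

$$\lambda(G^2)\le C\lambda(F^4)\le C\lambda(u^4).\tag{25}$$

The function $G$ depends only on the original configuration. Let $\mathcal Z_{\beta,i}$ consist of the vertices of the old and new switch $(\beta,i)$ and of its neighbors $(\beta,i\pm1)$. Put

$$D=\sum_{z\in\mathcal Z_{\beta,i}}|u(z)|,\qquad H=\sum_{z\in\mathcal Z_{\beta,i}}G(z),$$

so that $D^2\le CH$.

*Step 2: the change in $u$.* We have $\bar\tau'_\alpha(u)=0$ for $\alpha\ne\beta$ and $|\bar\tau'_\beta(u)|\le D/N_\beta$. Hence $(\mathrm{Id}+B')(c'-c)$ is supported at $\beta$, where it has modulus at most $D/N_\beta$. By (23), $|c'_\alpha-c_\alpha|\le D/(N|R_\alpha|)$ if $\alpha\preceq\beta$, and $c'_\alpha=c_\alpha$ otherwise. Thus, for a vertex $z_0$ of the old switch,

$$|u'-u|\le N^{-1}D\,\Gamma(z_0,\cdot)\le D.$$

Using (10) and the Cauchy–Schwarz inequality, we obtain

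$$\begin{aligned}|Q(u')-Q(u)|&\le2|Q(u,u'-u)|+Q(u'-u)\\&\le C\frac{nK}N\big[D\,G(z_0)^{1/2}+D^2\big]\le C\frac{nK}NH.\end{aligned}$$

*Step 3: the change in $Q$.* At most two terms of the double sum in (10) differ between $Q'(u')$ and $Q(u')$, and each is at most $CD^2$.

The integral in (10) equals $\min_a\int(w-a)^2\rho$. For $w=u'$, the minimizers under $\rho$ and $\rho'$ have modulus at most $2(\|u\|_1+D)$. Moreover $|\rho'-\rho|\le5\sum_{z\in\mathcal Z_{\beta,i}}\Gamma(z,\cdot)$. Therefore

$$|Q'(u')-Q(u')|\le CD^2+C\sum_{z\in\mathcal Z_{\beta,i}}\int\Gamma(z,x)[F(x)^2+D^2]\,dx\le CKH.$$

*Step 4: summation.* Steps 2 and 3 give $|\Theta-\Theta'|\le Cm^{2s+1}H$. Each old vertex belongs to at most three of the sets $\mathcal Z_{\beta,i}$. The new vertices are independent of $G$ and, taken over all $(\beta,i)$, have intensity $\#\mathcal Z\,dx$. So the conditional expectation of $\sum_{\beta,i}H^2$, given the original configuration, is at most $Cn\lambda(G^2)$. The proposition follows from (24), (25) and Lemma 1(a). □

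**LEMMA 2.** *Let $M=\sum_i\xi_i$ be a finite sum of martingale differences in $L^4$, and let $V$ be the sum of their conditional variances. Then*

$$(EM^4)^{1/2}\le\sqrt3\,EM^2+C\omega,\qquad\text{where }\omega=[\operatorname{Var}(V)]^{1/2}+\Big(\sum_iE\xi_i^4\Big)^{1/2}.$$

**PROOF.** Let $M_i$ and $V_i$ be the partial sums, and let $E_{i-1}$ denote conditional expectation given the past. The $i$th increment of $M_i^4-6M_i^2V_i+3V_i^2$ has conditional mean

$$4M_{i-1}E_{i-1}\xi_i^3+E_{i-1}\xi_i^4-3(E_{i-1}\xi_i^2)^2.$$

With $V^*=\sum_iE_{i-1}\xi_i^4$, it follows that

$$EM^4\le6EM^2V-3EV^2+4E\big[\max_i|M_i|\,(VV^*)^{1/2}\big]+EV^*.$$

Let $x=(EM^4)^{1/2}$, and note that $EV=EM^2\le x$. Then $EM^2V\le(EV)^2+x\omega$ and $EV^2\ge(EV)^2$. By the inequalities of Hölder and Doob, the third term is at most $C(x+\omega)\omega$. Thus $x^2\le3(EV)^2+Cx\omega+C\omega^2$, and the lemma follows on completing the square. □

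**PROOF OF PROPOSITION 3.** Write $r$ for $w$.

*Case 1.* Assume (2), and take the net of Section 3. The variance bounds follow from Theorem 1.

Reveal the switches one at a time, then the $Y_i$, and then the roundings. By (12), $\nu(r)$ is a martingale sum with $V=E\gamma(r)^2+\Theta$. By Lemma 1(a), the fourth moments of its increments add up to at most $Cn\|r\|_4^4$. Lemma 2 and Proposition 2 give (17) with $\nu(r)$ in place of $S(r)$, and Lemma 1(b) transfers it to $S(r)$.

On $\Omega^*$, the distinct values of a given coordinate come from at most $n$ random variables. Each has conditional density at most $2^L$, given those drawn before it. The probability that two of them share $3m$ digits in some coordinate is therefore at most $sn^22^{L-3m}=s2^{-t}$. This proves (ii).

*Case 2.* Let $s=2$ and $t=0$. We use the uniformly random $(0,m,2)$ net, whose description by independent signs is known [see Bilyk and Feldheim (2017)].

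Give the points independent first coordinates, one uniform on each dyadic interval of length $1/n$. The digits of the second coordinates are chosen in steps $\ell=1,\dots,m$. Before step $\ell$, each elementary interval with sides $2^{\ell-m}$ and $2^{1-\ell}$ contains two points, one in its left half and one in its right half. A fair coin attached to this interval decides which of the two receives $\ell$th digit 0, and the other receives 1. Digits after the $m$th are independent and uniform.

The coin sequences correspond bijectively to the nets truncated to $m$ digits, so the law is invariant under scrambles once the points are listed in random order. Property (ii) holds because distinct points differ within $m$ digits in each coordinate. Owen's (1997a) variance formula gives $ES(r)^2=n\sum_\alpha\Gamma_\alpha\|r_\alpha\|_2^2$. For these nets, $\Gamma_\alpha=2$ if $\alpha$ has level $m+1$ and two nodes, and $\Gamma_\alpha=1$ for all other $\alpha$ of level greater than $m$ [see also Loh (2003), equation (22)]. This gives the variance bounds.

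To prove (17), reveal the first coordinates, then the coins, and finally the remaining digits of each point. The first coordinates contribute a constant to $V$. Consider a coin whose two points have first coordinates $x,x'$ and whose interval has second side $I$. It contributes $[\varphi(x)-\varphi(x')]^2$, where

$$\varphi(x)=|I|^{-1}\int r(x,y)h_I(y)\,dy$$

and $h_I$ is the Haar function on $I$. In the last step, each point contributes the variance of $r(x,\cdot)$ over its final interval.

By Jensen's inequality and uniformity of the points, the squares of the contributions in any one step have total expectation at most $Cn\|r\|_4^4$. Likewise, the fourth moments of all the increments add up to at most $Cmn\|r\|_4^4$.

Let $\Lambda_i$ be the sum of the $m+1$ contributions that involve point $i$. Then $\sum_iE\Lambda_i^2\le Cm^2n\|r\|_4^4$. Resampling the first coordinate of point $i$ decreases $V$ by at most $\Lambda_i$. Reversing a coin exchanges the subsequent intervals of its two points $i,i'$ and moves no other point, so it decreases $V$ by at most $\Lambda_i+\Lambda_{i'}$. Each point meets $m$ coins. The Efron–Stein inequality therefore gives $\operatorname{Var}(V)\le Cm^3n\|r\|_4^4$, and (17) follows from Lemma 2. □
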